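# A Bahadur–Rao theorem for the uniform error of sample average approximation over bounded Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Xu (2012) [17] considered a bounded, almost H-calm random function with continuous mean. They proved that its sample average approximation errs by $\epsilon$ somewhere on a compact set with probability at most $c(\epsilon)e^{-N\beta(\epsilon)}$. We determine this probability beyond the exponential scale. We assume iid sampling, a bounded random function whose sections form a Donsker class, and a fixed nondegenerate level $\epsilon$. The probability is then within constant factors of $N^{-1/2}$ times a uniform Chernoff bound, and under a uniform nonlattice condition we find it up to a factor $1+o(1)$. A quantitative form of almost calmness, together with identifiability, yields the explicit order. An example shows that almost calmness alone cannot replace the Donsker assumption.

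*Keywords:* Sample average approximation; Almost H-calm; Sharp large deviations; Donsker class; Clarke subdifferential

## 1. Introduction

Sample average approximation (SAA) replaces the expectation in a stochastic program by an average over $N$ samples. The reliability of the resulting optimal values and stationary points is governed by the probability $p_N$ that the approximation errs by at least $\epsilon$ at some feasible point.

Shapiro and Xu [12] proved that $p_N$ decays exponentially for Hölder continuous random functions under moment conditions, and Xu [22] treated H-calm functions and general sampling. Sun and Xu [17, Theorem 3.1] allowed calmness to fail on sets of small probability, which admits bounded functions with jumps. Recently, Nguyen, Westerhout and Guo [10] obtained limit laws and rates for discontinuous objectives through the Donsker property. For bounded Glivenko–Cantelli classes, the theory on the scale of $N^{-1}\log p_N$ is due to Wu [21]. It leaves a factor $e^{o(N)}$ undetermined, and the size of the feasible set and the effect of the jumps are contained in that factor.

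For a single decision point the factor was found by Bahadur and Rao [1]. For suprema, the results we know require additional structure. Siegmund [14] treats one-dimensional boundary crossing, and Siegmund and Yakir [15] treat scan statistics. Chan and Lai [4] treat moderate deviations of fields with a prescribed local covariance. Talagrand [18] gives upper bounds with sharp polynomial factors under polynomial entropy conditions. A general result is available for Gaussian processes: Lifshits [8] expressed the tail of a bounded Gaussian supremum through its Laplace transform.

This note proves such a result for sample averages. For every bounded Donsker class, at every nondegenerate level, and under a uniform nonlattice condition, we show that

$$p_N\sim\frac1{\sqrt{2\pi N}}\;\mathbb E\sup_x\frac{e^{Nt_x(\psi_N(x)-\psi(x)-\epsilon)}}{t_x\sigma_x}.$$

Here $\psi_N$ is the SAA of $\psi$, $t_x$ is the optimal Chernoff parameter at $x$, and $\sigma_x^2$ is the tilted variance. The supremum omits points whose contribution is exponentially smaller. Without the nonlattice condition the formula holds up to constant factors. No continuity, local expansion or uniqueness of the worst point is assumed. To our knowledge the formula is new in this generality. We evaluate it for a class of almost H-calm functions and apply it to Clarke subdifferentials.

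## 2. Existing results

Let $\mathcal X$ and $\Xi$ be Borel subsets of Euclidean spaces, and let $\phi:\mathcal X\times\Xi\to[-L,L]$ be Borel. Let $\xi,\xi^1,\xi^2,\dots$ be iid with law $P$. For a fixed $\epsilon>0$ put

$$\psi(x):=\mathbb E\phi(x,\xi),\qquad \psi_N(x):=\frac1N\sum_{i=1}^N\phi(x,\xi^i),\qquad p_N:=\mathrm{Prob}\Big\{\sup_{x\in\mathcal X}(\psi_N(x)-\psi(x))\ge\epsilon\Big\}.$$

Lower deviations correspond to $-\phi$. Two-sided deviations correspond to the function $\pm\phi$ on $\mathcal X\times\{\pm1\}$. It therefore suffices to study $p_N$.

Suprema of Borel functions over Borel parameter sets are universally measurable and have universally measurable approximate maximizers [2, Propositions 7.47 and 7.50]. We use this without further comment. Write

$$D_x:=\phi(x,\cdot)-\psi(x)-\epsilon,\qquad m_x(t):=\mathbb Ee^{tD_x},\qquad I_x:=-\log\inf_{t\ge0}m_x(t),\qquad I:=\inf_{x\in\mathcal X}I_x .$$

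Following [17], $\phi$ is *almost H-calm from above* at $x$, with modulus $\kappa$ and order $\gamma$, if for each $\eta>0$ there is $\delta>0$ such that

$$\phi(x',\xi)-\phi(x,\xi)\le\kappa(\xi)\|x'-x\|^\gamma\quad\text{whenever }\|x'-x\|\le\delta,$$

for all $\xi$ outside an open set of probability at most $\eta$. It is *almost H-calm* if the absolute value of the difference satisfies this bound.

**Theorem 2.1.** (See [17, Theorem 3.1].) *Let $\mathcal X$ be compact and $\psi$ continuous. Let $\phi$ be lower semicontinuous and almost H-calm from above on $\mathcal X$, with $\mathbb Ee^{t\kappa}<\infty$ for some $t>0$. Then $p_N\le c(\epsilon)e^{-N\beta(\epsilon)}$ for some $c(\epsilon),\beta(\epsilon)>0$.*

At one point much more is known.

**Theorem 2.2.** (See [1].) *Let $\mathcal X=\{x\}$, let $D_x$ be nonlattice, and suppose $P(D_x>0)>0$. Let $t_x$ minimize $m_x$, and let $\sigma_x^2:=m_x''(t_x)/m_x(t_x)$. Then $p_N\sim e^{-NI_x}/(t_x\sigma_x\sqrt{2\pi N})$.*

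The behavior of $p_N$ cannot be read off from the worst point. Let $\xi=(U,Y)$ be uniform on $[0,1]\times[-1,1]$ and

$$\phi(x,\xi):=\begin{cases}Y,&U\le x,\\-Y,&U>x,\end{cases}\qquad x\in[0,1].\tag{2.1}$$

All the variables $\phi(x,\xi)$ have the same law. Yet for $0<\epsilon<1$ we shall see that $p_N$ exceeds the one-point probability by a factor of order $N$.

## 3. Regular levels and the sharp convergence results

The letters $c,C$ denote positive constants independent of $N$, which may depend on $\epsilon$. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$ for large $N$. The following notion replaces the condition $P(D_x>0)>0$ in Theorem 2.2.

**Definition 3.1** *(Regular level).* The level $\epsilon$ is *regular* if $\sup_xP(|D_x|\le\eta)<e^{-I}$ for some $\eta>0$.

If some $\phi(x,\xi)$ is not almost surely constant, all small levels are regular. Indeed, $I=o(\epsilon)$ as $\epsilon\downarrow0$, whereas Markov's inequality gives $P(D_x\ge-\epsilon/2)\le 4L/(4L+\epsilon)$.

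From now on $\epsilon$ is regular. For $T>0$ let $\mathcal X_0:=\{x:m_x'(T)>0\}$. If $x\notin\mathcal X_0$, then $\mathbb E[D_x^+e^{TD_x}]\le\mathbb E[D_x^-e^{TD_x}]\le1/T$, so

$$m_x(T)\le P(|D_x|\le\eta)+e^{-T\eta}+(T\eta)^{-1}.$$

We may therefore fix $T$ and $c_1>0$ such that

$$m_x(T)\le e^{-I-c_1}\qquad(x\notin\mathcal X_0).\tag{3.1}$$

In particular, $\mathcal X_0\ne\emptyset$ and $\inf_{\mathcal X_0}I_x=I$.

For $x\in\mathcal X_0$ let $t_x\in(0,T)$ be the zero of $m_x'$, and put $t_x:=T$ otherwise. This is a Borel function of $x$. Let $h_x:=t_xD_x$, so that $|h_x|\le B:=T(2L+\epsilon)$. For $x\in\mathcal X_0$ define

$$q_x:=e^{h_x+I_x},\qquad Q_x:=q_xP,\qquad s_x^2:=\int h_x^2\,dQ_x .$$

Then $Q_x$ is a probability measure under which $h_x$ has mean zero, and $s_x=t_x\sigma_x$. We have $m_x'(0)=-\epsilon$, and $c\le m_x''\le C$ on $[0,T]$ because $\mathbb ED_x^2\ge\epsilon^2$. Hence $t_x$, $s_x$ and $q_x$ are bounded above and away from zero, uniformly on $\mathcal X_0$.

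For a nonempty Borel set $\mathcal Y\subset\mathcal X_0$ put

$$S_N(x):=\sum_{i=1}^Nh_x(\xi^i),\qquad M_N(\mathcal Y):=\sup_{x\in\mathcal Y}S_N(x),\qquad W_N(\mathcal Y):=\mathbb Ee^{M_N(\mathcal Y)}.$$

The event $\{\sup_{\mathcal Y}(\psi_N-\psi)\ge\epsilon\}$ equals $\{M_N(\mathcal Y)\ge0\}$, so $W_N(\mathcal Y)$ is a Chernoff bound for its probability. For a uniformly bounded family $\mathcal H$ with a Borel parametrization, let

$$\mathcal R_N(\mathcal H):=\log\mathbb E\sup_{h\in\mathcal H}\prod_{i=1}^N\frac{e^{h(\xi^i)}}{\mathbb Ee^h}.$$

This is Shtarkov's minimax regret [13]. It is nonnegative and, by conditioning, nondecreasing in $N$. Set

$$R_N:=\mathcal R_N(\{h_x:x\in\mathcal X\}),\qquad \lambda_N:=\frac{1+R_N}N,\qquad\delta_N:=\frac{1+R_N}{\sqrt N}.$$

We first bound the regret by covering and local concentration, as Mourtada [9] does for Gaussian models.

**Lemma 3.1.** *Let $\mathcal H$ be bounded by $B$, let $h_0\in\mathcal H$, and suppose $\operatorname{Var}(h-h_0)\le r^2$ for all $h\in\mathcal H$. Then*

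$$\mathcal R_N(\mathcal H)\le C(Nr^2+\Delta),\qquad \Delta:=\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^N\big((h-h_0)(\xi^i)-\mathbb E(h-h_0)\big)\Big|,$$

*where $C$ depends only on $B$.*

**Proof.** Subtracting constants, assume $\mathbb Ee^h=1$ for all $h$. Let $Q:=e^{h_0}P$, and let $g$ range over the functions $h-h_0$ centered under $Q$. Jensen's inequality gives $\mathbb E_Q(h-h_0)\le0$. Hence $\mathcal R_N(\mathcal H)\le\log\mathbb E_Qe^Z$, where $Z:=\sup_g\sum_ig(\xi^i)$ and the sample is now drawn from $Q$.

Let $Z_i'$ be $Z$ with $\xi^i$ resampled, and let $V:=\sum_i\mathbb E'(Z-Z_i')_+^2$, where $\mathbb E'$ integrates over the new observation. Then $V\le U+CNr^2$ with $U:=\sup_g\sum_ig(\xi^i)^2$. The exponential Efron–Stein inequality and the inequality for self-bounding functions [3, Theorems 6.16 and 6.12] give

$$\log\mathbb E_Qe^{Z}\le\mathbb E_QZ+\log\mathbb E_Qe^{2V},\qquad \log\mathbb E_Qe^{2U}\le C\,\mathbb E_QU .$$

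By symmetrization and contraction, $\mathbb E_QU\le C(Nr^2+\Delta_Q)$, where $\Delta_Q:=\mathbb E_Q\sup_g|\sum_ig(\xi^i)|$.

It remains to show that $\Delta_Q\le C\Delta$. Write $P=aQ+(1-a)Q'$ with $a=e^{-2B}$, and sample from $P$ by first choosing a component for each observation. Consider the expected absolute supremum of the Rademacher sums of the functions $h-h_0-\mathbb E(h-h_0)$. By Jensen's inequality it does not increase if we delete the terms drawn from $Q'$ and then replace the indicators of the remaining terms by their mean $a$. Its value under $P$ is thus at least $a$ times its value under $Q$. Symmetrization on both sides gives $\Delta_Q\le4\Delta/a$. □

Recall that a class is *Donsker* if its empirical process converges in law, in the supremum norm, to a tight Gaussian limit [20].

**Proposition 3.1.**

(i) *If $\mathcal H$ is a uniformly bounded Donsker class, then $\mathcal R_N(\mathcal H)=o(\sqrt N)$.*

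(ii) *Under the assumptions of Theorem 2.1, $R_N=o(N)$.*

**Proof.** Part (i). Let $\mathcal N(r)$ be the covering number of $\mathcal H$ in the standard deviation metric. Sudakov's theorem gives $r^2\log\mathcal N(r)\to0$ as $r\to0$ [7, Corollary 3.19]. If $r=r_N\to0$, asymptotic equicontinuity in mean [20, Corollary 2.3.12] gives $\Delta=o(\sqrt N)$ uniformly over balls of radius $r$. With $r=aN^{-1/4}$, Lemma 3.1 yields

$$\mathcal R_N(\mathcal H)\le\log\mathcal N(r)+CNr^2+o(\sqrt N)\le(Ca^2+o(1))\sqrt N .$$

Let $a\downarrow0$.

Part (ii). For each $x$, the function $\phi(\cdot,\xi)$ is almost surely upper semicontinuous at $x$. Hence $\mathbb E(D_{x'}-D_x)^+\to0$ as $x'\to x$. The means are equal, so $D_{x'}\to D_x$ in $L^1$, and $m_x(t)$ is jointly continuous.

Fix $\eta>0$. By dominated convergence, each point of $\mathcal X\times[0,T]$ has a neighborhood over which $\mathbb E\sup(e^{tD_x}/m_x(t))\le e^\eta$. If $J$ such neighborhoods cover this set, then $R_N\le\log J+N\eta$. □

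We next measure the loss in the Chernoff bound. Fix $\mathcal Y\subset\mathcal X_0$ and omit it from the notation until Theorem 3.1. Let $s_-$ and $s_+$ be the infimum and supremum of $s_x$ on $\mathcal Y$. Define the probability measure $\mu_N:=e^{M_N}P^N/W_N$, and write $\mu_N[\cdot]$ for its expectation.

Let $m\ge1$, $N\ge2m$ and $k:=N-m$. Choose $\hat x=\hat x(\xi^1,\dots,\xi^k)\in\mathcal Y$ such that $A:=S_k(\hat x)\ge M_k-1/N$. Put

$$M':=S_N(\hat x)\le M_N,\qquad \mu':=e^{M'}P^N/\mathbb Ee^{M'}.$$

Under $\mu'$, given the first $k$ observations, the last $m$ are iid with law $Q_{\hat x}$. The next lemma shows that $\mu_N$ is close to $\mu'$. Its last part is an approximate form of Stein's identity [16].

**Lemma 3.2.** *The following assertions hold.*

(i) *For bounded Lipschitz $v$, $\ |\mu_N[v(M_N)]-\mu'[v(M')]|\le6m\lambda_N(\sup|v|+\operatorname{Lip}v)$.*

(ii) *The law of $(\xi^1,\dots,\xi^k)$ under $\mu'$ is at most $e^{3m\lambda_N}\mu_k$.*

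(iii) *Let $F$ be nondecreasing with $\|F\|:=\sup|F|+\sup F'+\operatorname{Lip}F'<\infty$. Let $F'_-(y)$ and $F'_+(y)$ be the minimum and maximum of $F'$ on $[y-2B,y+2B]$. Then, for $N\ge2$,*

$$Ns_-^2\mu_N[F'_-(M_N)]-C\|F\|(1+R_N)\le\mu_N[M_NF(M_N)]\le Ns_+^2\mu_N[F'_+(M_N)]+C\|F\|(1+R_N).$$

**Proof.** Let $M^{(i)}$ be the supremum computed without $\xi^i$, and let $\bar M:=(N-1)^{-1}\sum_iM^{(i)}$. Then $M_N\le\bar M$. The generalized Hölder inequality [6] states that

$$\mathbb E\prod_{i=1}^Ng_i^{1/(N-1)}\le\prod_{i=1}^N(\mathbb Eg_i)^{1/(N-1)}$$

whenever $g_i\ge0$ does not depend on $\xi^i$. Thus

$$W_N\le\mathbb Ee^{\bar M}\le W_{N-1}^{N/(N-1)},\tag{3.2}$$

and $W_N^{1/N}$ is nonincreasing.

By the definition of the regret, $\mu_k[e^{kI_{\hat x}}]\le e^{1+R_N}/W_k$. Apply Jensen's inequality to $z\mapsto z^{-m/k}$ and use $k\ge N/2$. This gives

$$\mathbb Ee^{M'}=\mathbb Ee^{A-mI_{\hat x}}\ge e^{-1/N}W_k\,\mu_k[e^{-mI_{\hat x}}]\ge e^{-3m\lambda_N}W_k^{N/k}\ge e^{-3m\lambda_N}W_N .\tag{3.3}$$

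Consequently,

$$0\le\mathbb E\big[e^{M'}(M_N-M')\big]\le\mathbb E\big[e^{M_N}-e^{M'}\big]\le3m\lambda_NW_N .\tag{3.4}$$

Part (i). By (3.4), the quantities $\mathbb E[e^{M_N}v(M_N)]$ and $\mathbb E[e^{M'}v(M')]$ differ by at most $3m\lambda_NW_N(\sup|v|+\operatorname{Lip}v)$. Divide by $W_N$. Changing the second normalization to $\mathbb Ee^{M'}$ costs at most $3m\lambda_N\sup|v|$.

Part (ii). The density of this law is $e^{A-mI_{\hat x}}/\mathbb Ee^{M'}$. Use $A\le M_k$, the bound $e^{-kI_x}\le W_k$ for $x\in\mathcal Y$, and the second inequality in (3.3).

Part (iii). Take $m=1$. Put $G_i:=M_N-M^{(i)}$, so that $|G_i|\le B$ and

$$M_N=\sum_{i=1}^NG_i+(N-1)(\bar M-M_N).$$

By Jensen's inequality, (3.2), (3.3) and $W_N\ge\mathbb Ee^{M'}$,

$$\mu_N[\bar M-M_N]\le\log(\mathbb Ee^{\bar M}/W_N)\le3\lambda_N .$$

Since $\bar M\ge M_N$ and $\mu_N$ is symmetric, it follows that

$$\mu_N[M_NF(M_N)]=N\mu_N[G_NF(M_N)]+O(\|F\|N\lambda_N).$$

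Let $H:=h_{\hat x}(\xi^N)$. Then $M'=A+H$ and $|G_N-H|\le M_N-M'+1/N$. By (3.4),

$$\mu_N[G_NF(M_N)]=\mu'[HF(A+H)]+O(\|F\|\lambda_N).$$

Under $\mu'$, given the first $N-1$ observations, $H$ has mean zero and variance $s_{\hat x}^2$. The conditional mean of $HF(A+H)$ therefore equals that of $H(F(A+H)-F(A))$. It lies between $s_{\hat x}^2\min F'$ and $s_{\hat x}^2\max F'$, the extrema being taken over $[A-B,A+B]$. Hence

$$s_-^2\mu'[F'_-(M')]\le\mu'[HF(A+H)]\le s_+^2\mu'[F'_+(M')].$$

Part (i), applied to $F'_\pm$, completes the proof. □

The error in (iii) is of order $1+R_N$ even for test functions that vary on the unit scale. We can therefore extract local probabilities from it, in the way that densities are recovered from Stein identities in [11,16]. Exact asymptotics need the uniform nonlattice condition

$$\sup_{x\in\mathcal X_0}\ \sup_{a\le|u|\le b}\big|\mathbb Ee^{\mathrm iu\phi(x,\xi)}\big|<1\qquad\text{for all }0<a<b<\infty.\tag{3.5}$$

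This holds if $\mathcal X$ is compact, $x\mapsto\phi(x,\cdot)$ is continuous in $L^1$, and each $\phi(x,\xi)$ is nonlattice or almost surely constant. Indeed, the closure of $\mathcal X_0$ is then compact, and $m_x'(T)\ge0$ on it, which excludes constants.

**Proposition 3.2.** *Let $\Gamma_N:=\sqrt N\,\mathrm{Prob}\{M_N\ge0\}/W_N$.*

(i) *For all $N\ge2$, $\ c-C\delta_N\le\Gamma_N\le C(1+\delta_N)$.*

(ii) *If $\delta_N\to0$ and (3.5) holds, every limit point of $\sqrt{2\pi}\,\Gamma_N$ lies in $[s_-/s_+^2,\ s_+/s_-^2]$.*

**Proof.** Let $\nu_N$ be $\sqrt N$ times the law of $M_N$ under $\mu_N$. Then

$$\Gamma_N=\int_{[0,\infty)}e^{-y}\,\nu_N(dy).\tag{3.6}$$

Part (i). Put $c_0:=(2\pi)^{-1/2}$, and let $\Phi$ be the standard normal distribution function. Define $\theta(z):=e^{z^2/2}\Phi(z)$ for $z\le0$ and $\theta(z):=1-\theta(-z)$ for $z>0$. This function is bounded and increasing, has a bounded Lipschitz derivative, and satisfies

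$$\theta'(z)-z\theta(z)=c_0-z^+ .$$

For $F(y)=\theta(y/(s\sqrt N))$ with $s=s_\pm$, we have $\|F\|\le C$ and $|F'_\pm-F'|\le C/N$. Use the left inequality of Lemma 3.2(iii) with $s=s_-$ and the right one with $s=s_+$. We obtain

$$c_0s_--C\delta_N\le N^{-1/2}\mu_N[M_N^+]\le c_0s_++C\delta_N .\tag{3.7}$$

For $K\ge0$ and $z\in\mathbb R$, let $w_{K,z}(y):=\min\{1,(K+1-|y-z|)^+\}$. Its primitive $F(y)=\int_{-\infty}^yw_{K,z}$ satisfies

$$(2K+1)(y^+-|z|-K-1)\le yF(y)\le(2K+1)y^+ .$$

If $F'=w_{K+2B,z}$, then $F'_-=w_{K,z}$. If $F'=w_{K,z}$, then $F'_+=w_{K+2B,z}$. Lemma 3.2(iii) and (3.7) thus give

$$\nu_N(w_{K,z})\le(2K+4B+1)\,c_0s_+/s_-^2+C_K\delta_N,\tag{3.8}$$

$$\nu_N(w_{K+2B,z})\ge(2K+1)\,c_0s_-/s_+^2-C_{K,z}\delta_N .\tag{3.9}$$

By (3.8), every unit interval has $\nu_N$-mass at most $C(1+\delta_N)$. By (3.9) with $K=0$ and $z=2B+1$, the interval $[0,4B+2]$ has mass at least $c-C\delta_N$. Now use (3.6).

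Part (ii). Let $\|v\|_*:=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|v|$. We claim that

$$\nu_N(v)\to0\quad\text{if }v\text{ is continuous, }\|v\|_*<\infty\text{ and }\textstyle\int v=0.\tag{3.10}$$

By (3.8), $|\nu_N(v)|\le C\|v\|_*$. We can approximate $v$ in this norm by a compactly supported continuous function with zero integral. We then convolve with an approximate identity whose Fourier transform is smooth and compactly supported. It therefore suffices to treat $v$ with $\hat v\in C_c^\infty$ and $\hat v(0)=0$.

Let $\chi_x$ be the characteristic function of $h_x$ under $Q_x$. We have

$$1-|\chi_x(u)|^2=\iint\big(1-\cos u(h_x(\xi)-h_x(\xi'))\big)\,dQ_x\,dQ_x\ge c\big(1-|\mathbb Ee^{\mathrm iut_x\phi(x,\xi)}|^2\big).$$

By (3.5), and by Taylor expansion near zero, $|\chi_x(u)|\le e^{-cu^2}$ on the support of $\hat v$, uniformly in $x$. Also $|\chi_x'(u)|\le B^2|u|$, $|\chi_x''|\le B^2$ and $|\hat v(u)|\le C|u|$. For $m\ge3$ it follows that

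$$\int|\hat v\chi_x^m|\le\frac Cm,\qquad\int|(\hat v\chi_x^m)''|\le C\int(1+m|u|+m^2|u|^3)e^{-c(m-2)u^2}du\le C .$$

Fourier inversion and two integrations by parts give

$$\big|\mathbb E_{Q_x}v(a+S_m(x))\big|\le\frac{C}{m+a^2}\qquad(a\in\mathbb R,\ x\in\mathcal Y),$$

with $C$ independent of $m$.

Fix $m$. We use Lemma 3.2(i)–(ii), the bound $|A-M_k|\le1$, and (3.8) for the sample size $k$. As $N\to\infty$,

$$|\nu_N(v)|\le C\sqrt N\,\mu'\Big[\frac1{m+A^2}\Big]+Cm\delta_N\le C\sum_{j\in\mathbb Z}\frac1{m+j^2}+o(1).$$

Letting $m\to\infty$ proves (3.10).

Now let $v\ge0$ be continuous with $\|v\|_*<\infty$. Apply (3.10) to $v-(2K+1)^{-1}(\int v)\,w_{K,0}$, use (3.8)–(3.9), and let $K\to\infty$. The limit points of $\nu_N(v)$ then lie in $c_0(\int v)\,[s_-/s_+^2,\ s_+/s_-^2]$. Finally, approximate the integrand in (3.6) from above and below by such functions. □

These estimates lead to the main result.

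**Theorem 3.1.** *Let $\phi$ be bounded and Borel, let the sample be iid, and let $\epsilon$ be a regular level. Write $W_N:=W_N(\mathcal X_0)$.*

(i) *For all $N\ge2$ we have $p_N\le e^{-NI+R_N}$ and*

$$(c-C\delta_N)\frac{W_N}{\sqrt N}\le p_N\le C(1+\delta_N)\frac{W_N}{\sqrt N}+e^{-N(I+c_1)+R_N}.$$

(ii) *If $\{\phi(x,\cdot):x\in\mathcal X\}$ is Donsker, then $p_N\asymp W_N/\sqrt N$.*

(iii) *If this class is Donsker and (3.5) holds, then*

$$p_N=\frac{1+o(1)}{\sqrt{2\pi N}}\;\mathbb E\sup_{x\in\mathcal X_0}\frac{e^{Nt_x(\psi_N(x)-\psi(x)-\epsilon)}}{s_x}.\tag{3.11}$$

**Proof.** Part (i). We have $\mathbb Ee^{h_x}\le e^{-I}$ for all $x$, so the first bound is Markov's inequality. In the same way, (3.1) shows that $\mathcal X\setminus\mathcal X_0$ contributes at most $e^{-N(I+c_1)+R_N}$ to $p_N$. Apply Proposition 3.2(i) to $\mathcal X_0$.

Part (ii). The Donsker property is preserved by scaling, symmetric convex hulls and the addition of bounded constants [20, Section 2.10]. So $\{h_x\}$ is Donsker, and $\delta_N\to0$ by Proposition 3.1. The last term in (i) is negligible because $W_N\ge e^{-NI}$.

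Part (iii). We again discard $\mathcal X\setminus\mathcal X_0$. Fix a small $\eta>0$ and set

$$\mathcal Y_j:=\{x\in\mathcal X_0:j\eta\le s_x<(j+1)\eta\},\qquad j\in\mathbb Z .$$

Only finitely many of these sets are nonempty. Define

$$\alpha_N(\mathcal Y):=\sqrt{2\pi N}\,\mathrm{Prob}\{M_N(\mathcal Y)\ge0\},\qquad\beta_N(\mathcal Y):=\mathbb E\sup_{x\in\mathcal Y}\frac{e^{S_N(x)}}{s_x},$$

both being zero on the empty set. Proposition 3.2(ii) gives, for large $N$,

$$|\alpha_N(\mathcal Y)-\beta_N(\mathcal Y)|\le C\eta\,\beta_N(\mathcal Y)\quad\text{for }\mathcal Y=\mathcal Y_j\text{ and }\mathcal Y=\mathcal Y_j\cup\mathcal Y_{j+1},\tag{3.12}$$

with $C$ independent of $\eta$.

The number $s_x^2$ is the variance of $\log q_x$ under $Q_x$. Hence $|s_x-s_{x'}|\le C\|\sqrt{q_x}-\sqrt{q_{x'}}\|_{L^2(P)}$. If $x\in\mathcal Y_j$ and $x'\in\mathcal Y_l$ with $|j-l|\ge2$, then

$$\mathbb Ee^{(h_x+h_{x'})/2}\le e^{-I}\Big(1-\tfrac12\|\sqrt{q_x}-\sqrt{q_{x'}}\|^2_{L^2(P)}\Big)\le e^{-I-c\eta^2}.$$

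The functions $(h_x+h_{x'})/2$ also form a Donsker class. By Proposition 3.1(i),

$$\mathbb Ee^{(M_N(\mathcal Y_j)+M_N(\mathcal Y_l))/2}\le e^{-N(I+c\eta^2)+o(\sqrt N)}=o(W_N/\sqrt N).\tag{3.13}$$

For a finitely supported sequence $a_j\ge0$, put $E:=\sum_{|j-l|\ge2}\min(a_j,a_l)$. Then

$$0\le\sum_j\max(a_j,a_{j+1})-\sum_ja_j-\max_ja_j\le E,\qquad\sum_ja_j\le2\max_ja_j+E .$$

These inequalities are immediate for sequences of zeros and ones, for which the difference of the first two sums counts the runs of ones. The general case follows by integrating over level sets.

Apply them with $a_j=\mathbf 1\{M_N(\mathcal Y_j)\ge0\}$ and with $a_j=\sup_{\mathcal Y_j}e^{S_N(x)}/s_x$. In both cases (3.13) gives $\mathbb E[E]=o(W_N/\sqrt N)$. Therefore

$$\alpha_N(\mathcal X_0)=\sum_j\alpha_N(\mathcal Y_j\cup\mathcal Y_{j+1})-\sum_j\alpha_N(\mathcal Y_j)+o(W_N).$$

The same identity holds for $\beta_N$, and $\sum_j\beta_N(\mathcal Y_j)\le2\beta_N(\mathcal X_0)+o(W_N)$. Since $\beta_N$ is subadditive and $\beta_N(\mathcal X_0)\asymp W_N$, (3.12) yields

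$$\limsup_{N\to\infty}\big|\alpha_N(\mathcal X_0)/\beta_N(\mathcal X_0)-1\big|\le C\eta .$$

Let $\eta\downarrow0$. □

At regular levels, part (i) and Proposition 3.1(ii) contain Theorem 2.1 with any exponent $\beta(\epsilon)<I$. This consequence is classical in nature; the new content is the comparison with $W_N/\sqrt N$. Parts (ii) and (iii) do not require $\psi$ to be continuous. For instance, a bounded semialgebraic $\phi$ gives a Donsker class under every $P$; see [10].

**Example 3.1.** Consider (2.1) with $0<\epsilon<1$. The level is regular, the class is Donsker, and (3.5) holds. The numbers $t_x=t$ and $s_x=s$ do not depend on $x$.

Order the sample by $U$. Then $e^{NI}W_N=\mathbb E\max_{0\le k\le N}\ell_k$, where $\ell_k$ is the likelihood ratio under which $Y_1,\dots,Y_k,-Y_{k+1},\dots,-Y_N$ are iid with density proportional to $e^{ty}$ on $[-1,1]$. Let $a_k$ be the probability that a random walk with this step law stays positive for $k$ steps. Its drift is $\epsilon$, so $a_k\downarrow a>0$. Splitting according to the maximizing index gives $\mathbb E\max_k\ell_k=\sum_ka_ka_{N-k}\sim a^2N$. Hence

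$$p_N\sim\frac{a^2}{s\sqrt{2\pi}}\,\sqrt N\,e^{-NI}.$$

In particular, no constant $c(\epsilon)$ makes Theorem 2.1 true here with the optimal exponent $I$.

**Example 3.2.** The assumptions of Theorem 2.1 do not imply the conclusion of Theorem 3.1(ii). Let $\xi$ be a point of the Cantor set that encodes independent fair signs $Y$ and $\omega_{jk}$. Put $a_j:=4^{-j}$. Let $\mathcal X$ consist of $0$ and, for each $j\ge1$, of $n_j$ points $x_{jk}\in[a_j,2a_j)$. Set

$$\phi(0,\xi):=Y,\qquad\phi(x_{jk},\xi):=(1-a_j)Y+a_j\omega_{jk}.$$

Then $\psi=0$, and $\phi$ is continuous and H-calm with modulus $2$ and order $1$. Take $\epsilon=1/2$. Convexity gives $I=I_0<\log2$, so the level is regular by symmetry. For large $T$ we have $\mathcal X_0=\mathcal X$.

Let $t_j$ be the common value of $t_x$ in group $j$, and let $b_j(t):=\mathbb Ee^{t((1-a_j)Y+a_j-\epsilon)}$. Since $(\log b_j)'(t_j)=a_j(1-\tanh(a_jt_j))>0$, we have

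$$e^{-I}\le b_j^*:=\inf_{t\ge0}b_j(t)<b_j(t_j).$$

Outside the first $j-1$ groups, $\phi\le(1-a_j)Y+a_j$. Thus $p_N\le(1+n_1+\dots+n_{j-1})(b_j^*)^N$.

Inductively, choose $N_j\ge j$ so that this bound at $N=N_j$ is at most $b_j(t_j)^{N_j}/N_j$. Then choose $n_j$ so large that, with probability at least $1/2$, some $\omega_{jk}$ equals $1$ in all $N_j$ observations. This gives $W_{N_j}\ge b_j(t_j)^{N_j}/2$, so $\sqrt Np_N/W_N\to0$ along $N_j$.

We now evaluate $W_N$ under a quantitative form of almost calmness. Let $\rho$ be a bounded Borel metric on $\mathcal X$ which is *doubling*: for some $d$, an $r$-separated set has at most $C(R/r)^d$ points in any ball of radius $R\ge r$. Consider the conditions

$$\mathbb E\sup_{\rho(x',x)\le r}|\phi(x',\xi)-\phi(x,\xi)|^2\le Cr^2\qquad(x\in\mathcal X,\ r>0),\tag{3.14}$$

$$\operatorname{Var}\big(t_x\phi(x,\xi)-t_{x'}\phi(x',\xi)\big)\ge c\,\rho(x,x')^2\qquad(x,x'\in\mathcal X_0).\tag{3.15}$$

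The second says that the tilted law identifies $x$. For the first, suppose that $\mathcal X$ is bounded and $\phi$ is almost H-calm with $\kappa\in L^2$ and order $\gamma$. Suppose also that the exceptional set for radius $\delta$ has probability $O(\delta^a)$ for some $a>0$, uniformly in $x$. Then (3.14) holds with $\rho=\|x-x'\|^{\alpha/2}$ and $\alpha=\min(2\gamma,a,2)$.

**Theorem 3.2.** *Let $\phi$ be bounded and Borel, let $\epsilon$ be regular, and assume (3.14) for a metric $\rho$ as above. Let*

$$\Sigma_N:=\sup\Big\{\sum_{x\in S}e^{-NI_x}:\ S\subset\mathcal X_0\text{ is }N^{-1/2}\text{-separated for }\rho\Big\}.$$

*Then $\{\phi(x,\cdot)\}$ is Donsker and $p_N\le C\Sigma_N/\sqrt N$. If (3.15) also holds, then $p_N\asymp\Sigma_N/\sqrt N$.*

**Proof.** By (3.14) and doubling, the $L^2$ bracketing numbers grow polynomially. So the class is Donsker [20, Theorem 2.5.6]. By Theorem 3.1(ii), it suffices to compare $W_N$ with $\Sigma_N$. Put $r:=N^{-1/2}$.

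Since $m_x''\ge c$, for $x,x'\in\mathcal X_0$ we have

$$|t_x-t_{x'}|\le C|m_x'(t_{x'})-m_{x'}'(t_{x'})|\le C\rho(x,x').$$

Thus $h_x$ also satisfies (3.14) on $\mathcal X_0$. Cover $\mathcal X_0$ by the balls $\mathcal B_j$ of radius $r$ in $\mathcal X_0$ centered at a maximal $r$-separated set. On each ball, the increments of $h_x$ from the center have an envelope of $L^2$ norm $O(r)$. For $0<a\le1$ they are covered by $Ca^{-d}$ brackets of size $ar$. The bracketing maximal inequality [20, Theorem 2.14.2] gives $\Delta\le C\sqrt N\,r=C$. By Lemma 3.1,

$$W_N(\mathcal B_j)\le C\sup_{x\in\mathcal B_j}e^{-NI_x}.$$

Choose a point in each ball that attains at least half of this supremum. By doubling, the chosen points split into a bounded number of $r$-separated sets. Hence $W_N\le C\Sigma_N$.

Now assume (3.15). The densities $q_x$ are bounded away from zero, so $\mathbb E\sqrt{q_xq_{x'}}\le e^{-c\rho(x,x')^2}$. Write $\ell_x:=\prod_iq_x(\xi^i)$, and let $S\subset\mathcal X_0$ be $Kr$-separated. For a large constant $K$, Markov's inequality and doubling give, for every $x\in S$,

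$$Q_x^N\{\ell_{x'}\ge\ell_x\text{ for some }x'\in S\setminus\{x\}\}\le\sum_{j\ge1}C(j+1)^de^{-cK^2j^2}\le\tfrac12 .$$

The events that $\ell_x$ is the strict maximum over $S$ are disjoint, and $e^{S_N(x)}=e^{-NI_x}\ell_x$. Therefore $W_N\ge\frac12\sum_{x\in S}e^{-NI_x}$. Every $r$-separated set is a union of boundedly many $Kr$-separated sets, so $W_N\ge c\Sigma_N$. □

**Remark 3.1.** Theorem 3.2 determines the required sample size up to an additive constant. Let $\mathcal X\subset\mathbb R^n$ be bounded and $\rho=\|x-x'\|^{\alpha/2}$ with $0<\alpha\le2$. Under (3.14),

$$p_N\le CN^{n/\alpha-1/2}e^{-NI}.$$

If (3.15) also holds, counting grid points gives $p_N\asymp N^be^{-NI}$ in the following cases:

- $I_x=I$ on an open subset of $\mathbb R^n$ contained in $\mathcal X$, with $b=n/\alpha-1/2$;
- $I_x-I$ is comparable to $\|x-x^*\|^2$ on $\mathcal X_0$ for an interior point $x^*$ of $\mathcal X_0$, with $b=n/\alpha-(n+1)/2$.

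In either case, for fixed $\epsilon$, the least $N_0$ such that $p_N\le\zeta$ for all $N\ge N_0$ satisfies

$$N_0=\frac{\log(1/\zeta)+b\log\log(1/\zeta)}{I}+O(1)\qquad(\zeta\downarrow0).$$

## 4. Application

As in [17, Section 4], consider

$$g(x,\xi):=\max(f(x,\xi),0),\qquad G(x):=\mathbb Eg(x,\xi),\qquad G_N(x):=\frac1N\sum_{i=1}^Ng(x,\xi^i).$$

Here $f$ is Borel, integrable in $\xi$, and continuously differentiable in $x\in\mathbb R^n$. Let $X\subset\mathbb R^n$ be compact. We write $\partial$ for the Clarke subdifferential, $g^o$ for the Clarke directional derivative, and $\mathbb H$ for the Hausdorff distance.

Tian and Royset [19] showed that $\partial G_N$ can fail to converge uniformly even when $\nabla_xf$ is Lipschitz. We therefore restrict the probability of lying near a kink. We apply Section 3 to

$$\mathcal X:=X\times\{u:\|u\|=1\},\qquad\phi((x,u),\xi):=g^o(x,\xi;u).$$

**Proposition 4.1.** *Assume:*

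(a) *$\nabla_xf(\cdot,\xi)$ is bounded by $L$ and $L$-Lipschitz for every $\xi$;*

(b) *$P(|f(x,\xi)|\le\delta)\le C\delta$ for all $x\in X$ and $\delta>0$.*

*Then (3.14) holds for $\rho:=\|x-x'\|^{1/2}+\|u-u'\|$, and*

$$\sup_{x\in X}\mathbb H(\partial G_N(x),\partial G(x))=\sup_{\mathcal X}(\psi_N-\psi).\tag{4.1}$$

**Proof.** The function $\phi$ equals $\nabla_xf^Tu$, $(\nabla_xf^Tu)^+$ or $0$ according as $f$ is positive, zero or negative. So it is Borel and bounded by $L$.

Let $\rho((x,u),(x',u'))\le r\le1$. If $|f(x,\xi)|>Lr^2$, then $f(x',\xi)$ has the same sign as $f(x,\xi)$, and $\phi$ changes by at most $2Lr$. The remaining $\xi$ have probability $O(r^2)$ by (b). This proves (3.14), the case $r>1$ being trivial.

The function $g(\cdot,\xi)$ is Clarke regular. Hence $\psi_N(x,\cdot)$ and $\psi(x,\cdot)$ are the support functions of $\partial G_N(x)$ and $\partial G(x)$ [5, Theorem 2.7.2]. By (b), $f(x,\xi)\ne0$ almost surely, so $\partial G(x)$ is a singleton. This gives (4.1). □

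**Remark 4.1.** Condition (b) holds when the variables $f(x,\xi)$, $x\in X$, have uniformly bounded densities.

**Theorem 4.1.** *Assume (a) and (b) of Proposition 4.1, and let $\epsilon$ be a regular level for $\phi$. Then*

$$p_N=\mathrm{Prob}\Big\{\sup_{x\in X}\mathbb H(\partial G_N(x),\partial G(x))\ge\epsilon\Big\}$$

*has the following properties.*

(i) *$p_N\asymp W_N/\sqrt N$, and $p_N\le CN^{3n/2-1}e^{-NI}$.*

(ii) *If each $g^o(x,\xi;u)$ is nonlattice or almost surely constant, then (3.11) holds.*

(iii) *If $I_{(x,u)}\ge I+c\operatorname{dist}((x,u),S^*)^2$ for a nonempty finite set $S^*$, where the distance is Euclidean, then $p_N\le CN^{(n-1)/2}e^{-NI}$.*

**Proof.** The metric $\rho$ is bounded and doubling, so Proposition 4.1 allows us to use Theorems 3.1 and 3.2. Divide $\mathcal X$ into grid cells of side of order $N^{-1}$ in $x$ and $N^{-1/2}$ in $u$. An $N^{-1/2}$-separated set has boundedly many points in each cell. There are $O(N^{n+(n-1)/2})$ cells, which gives (i).

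In (ii), the set $\mathcal X$ is compact and (3.14) gives continuity in $L^1$. Hence (3.5) holds.

In (iii), at most $Cj^{2n-1}N^{n/2}$ cells come within distance $jN^{-1/2}$ of $S^*$. Therefore

$$\Sigma_N\le CN^{n/2}e^{-NI}\sum_{j\ge1}j^{2n-1}e^{-c(j-1)^2}\le CN^{n/2}e^{-NI},$$

and Theorem 3.2 applies. □

Outside an event of probability $p_N$, every $x_N\in X$ with $0\in\partial G_N(x_N)$ satisfies $\|\nabla G(x_N)\|<\epsilon$. Theorem 4.1 thus bounds the probability that SAA produces a point of $X$ that is stationary for $G_N$ but not $\epsilon$-stationary for $G$.
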